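# Triangular Frames: Fixing the Gauge to Prove Rapid Mixing in Bayesian Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian matrix factorization is usually fitted with a Gibbs sampler that redraws the two low-rank factors in turn. Its target is not log-concave. Known guarantees for related posteriors concern symmetric models and require either rank one or very low noise. We study the fully observed rectangular model with Gaussian priors. For every fixed rank, we prove that the unmodified sampler mixes in polynomial time, modulo rotation of the factors, for every data matrix, noise level and starting point. The exponent of the polynomial is independent of the rank as long as the rank is at most a small power of the dimension. The proof exploits parameter invariance. Among the equivalent frames that represent a factor, we select one in which the energy becomes a positive definite quadratic form. This lets us approximate the posterior by a mixture whose components have a uniform spectral gap and whose weights are comparable to a log-concave density.

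## 1. Introduction

Low-rank factorization is a basic model for matrix data, and its Bayesian version supplies uncertainty estimates along with predictions (Salakhutdinov & Mnih, 2008). Given $Z\in\mathbb R^{a\times b}$, Gaussian noise and Gaussian priors on $A\in\mathbb R^{a\times r}$ and $B\in\mathbb R^{r\times b}$ lead to the posterior

$$\pi(A,B)\propto\exp\Big(-\tfrac12\|Z-AB\|_F^2-\tfrac\lambda2\|A\|_F^2-\tfrac\lambda2\|B\|_F^2\Big).\tag{1}$$

Rescaling reduces noise variance $\sigma^2$ and prior variances $\tau_A^2,\tau_B^2$ to this form, with data $Z/\sigma$ and $\lambda=\sigma/(\tau_A\tau_B)$. Both conditionals are Gaussian, so the standard algorithm is the Gibbs sampler

$$B_{t+1}\sim\pi(\cdot\mid A_t),\qquad A_{t+1}\sim\pi(\cdot\mid B_{t+1}).\tag{2}$$

How many steps does it need? A benign optimization landscape does not answer this question, because entropy can create bottlenecks that the loss does not have. For the symmetric analogue of (1), Moitra & Risteski (2020) treat low temperature and Ge et al. (2021) treat rank one. The latter pose higher rank at arbitrary temperature as an open problem. We address this question for the rectangular model and for the sampler (2) itself.

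For the loss in (1), Castin et al. (2026) show that equivalent factorizations have very different Hessians, and they speed up optimization by moving to a well-conditioned representative. We make a similar move inside the proof, leaving the algorithm unchanged. The useful representative here is triangular rather than balanced. It removes the directions of negative curvature and exposes an explicit Gaussian approximation.

Our contributions are as follows.

- We prove that (2) mixes in polynomial time modulo rotations for every fixed rank, with no spectral gap, generative assumption or warm start. (Section 2)
- We obtain an exponent independent of the rank for $r$ up to about $|a-b|^{1/3}$, and for $r$ up to about $\max(a,b)^{1/12}$ whatever the shape. (Section 2)
- We introduce a mixture representation of the posterior and control its weights through triangular frames. (Section 3)

### 1.1 Related Works

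**Low-rank posteriors.** Moitra & Risteski (2020) analyze Langevin dynamics for symmetric factorization when the inverse temperature is a large polynomial in the dimension and the process starts near the minimizers. Ge et al. (2021) give a rejection sampler for rank one at every temperature. Gheissari et al. (2026) obtain mixing times for spherical Langevin dynamics in the rank-one spiked model. We know of no published polynomial mixing bound for (2) in the low-rank regime with arbitrary data.

**Bingham distributions.** Our mixture components are real matrix Bingham laws, for which Hoff (2009) proposed a sampler. Leake et al. (2021) give polynomial-time algorithms for their complex counterparts. Our estimate of their normalizing constant is a non-asymptotic relative of the saddlepoint approximation of Kume & Wood (2005) and the finite-rank asymptotics of Guionnet & Husson (2022).

**Decompositions.** The mixture is suggested by the ergodic decomposition of invariant matrix ensembles (Olshanski & Vershik, 1996), in particular that of inverse Wishart laws (Assiotis, 2019). We assemble its parts by a two-scale argument in the style of Grunewald et al. (2009). The spectral gap of the components uses the Möbius-invariant integral of Douglas (1931) on circles of subspaces. Such circles also appear in the study of Lyapunov exponents (Lessa, 2021).

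## 2. The Gibbs Sampler Mixes Modulo Rotations

The posterior is unchanged by $(A,B)\mapsto(AO,O^\top B)$ for $O\in O(r)$. We call a function or event *invariant* if these maps preserve it. Every function of the prediction $AB$ is invariant. Restricting to invariant events is natural, since local dynamics can take exponentially long to cross between the two components of $O(r)$ (Moitra & Risteski, 2020).

Throughout, $\|\cdot\|$ is the operator norm, $C$ and $c$ are positive absolute constants that may change between occurrences, and

$$L:=a+b+\|Z\|+\lambda+\lambda^{-1}.$$

We assume $\max(a,b)\ge 2r+1$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Let $k=\lceil Cr^3\log L\rceil$ and*

$$\alpha=\begin{cases}1&\text{if }|a-b|\ge k\ \text{ or }\ \max(a,b)\ge k^4,\\ r^2&\text{otherwise.}\end{cases}\tag{3}$$

*For every $A_0$, every invariant event $E$, every $\varepsilon\in(0,1/2]$ and every $t\ge L^{C\alpha}\log(1/\varepsilon)$,*

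$$\big|\mathbb P\big((A_t,B_t)\in E\big)-\pi(E)\big|\le\varepsilon.$$

Applying one uniformly random rotation to the output therefore gives a sample within total variation distance $\varepsilon$ of $\pi$. The theorem also bounds the spectral gap of Langevin dynamics on invariant functions.

**Corollary 2.2.** *Every smooth invariant $f\in L^2(\pi)$ satisfies $\operatorname{Var}_\pi f\le L^{C\alpha}\,\mathbb E_\pi\|\nabla f\|_F^2$.*

Both statements are proved in Appendix C. By transposition, we assume $a\ge b$ from now on.

## 3. Triangular Frames Are Well Conditioned

### 3.1 From Factors to Frames

After a rotation of $\mathbb R^a$, we have $M:=ZZ^\top=\operatorname{diag}(z_1^2,\dots,z_a^2)$ with $z_1\ge\dots\ge z_a\ge0$. Set

$$X=A(\lambda I+A^\top A)^{-1/2},\qquad T=I-X^\top X.$$

The map $A\mapsto X$ is an $O(r)$-equivariant diffeomorphism onto $\{\|X\|<1\}$. We will view $X$ as the top block of an orthonormal frame $U=\binom XY$ with $r$ columns. The rows of $X$ are denoted $x_i$, and the $N$ auxiliary rows of $Y$ are denoted $y_l$.

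Given rates $\omega_l=h_l^2>0$, define

$$R=\operatorname{diag}(-z_1^2,\dots,-z_a^2,\omega_1,\dots,\omega_N),\qquad \beta_\omega(dU)=\frac{e^{-\frac12\operatorname{tr}U^\top RU}}{\zeta(\omega)}\,dU,$$

where $dU$ is the uniform law on frames and $\zeta$ normalizes. Put $N'=N+a-b$ and $\delta=\lambda^2/N'$. Draw $0<h_1<\dots<h_N$ from

$$m(h)\propto\zeta(\omega)\prod_{l<l'}(h_{l'}^2-h_l^2)\prod_l h_l^{a-b}e^{-\delta h_l^2/2},\tag{4}$$

then draw $U\sim\beta_\omega$. Let $\pi_N$ be the resulting law of $A$, and let $\pi_A$ be the marginal of (1).

**Proposition 3.1.** *For every $p\ge1$ there are $\rho\in[1,L^{Cp}]$ and $N\in[L^2,L^{Cp}]$ with two properties. Both $\pi_A$ and $\pi_N$ give mass at most $e^{-L^p}$ to $\{\|A\|_F>\rho\}$. On $\{\|A\|_F\le2\rho\}$, their densities are within a factor $4$ of each other.*

The components of this mixture have no bottleneck.

**Proposition 3.2.** *For every $\omega$ and every smooth invariant $f$, one has $\operatorname{Var}_{\beta_\omega}f\le\frac14\mathbb E_{\beta_\omega}\|\nabla f\|_F^2$.*

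These propositions are proved in Appendix A. It remains to rule out a bottleneck in the weights $m$, where the only non-explicit factor is $\zeta$.

### 3.2 The Triangular Representative

On orthonormal frames, adding a multiplier $w_j$ to column $j$ changes the energy by a constant. The energy becomes

$$\tfrac12\sum_{i,j}(R_i+w_j)U_{ij}^2.$$

At low temperature one needs $w_j$ close to $z_j^2$, and this form is then typically indefinite. Its negative coefficients all have $i<j$. Almost every frame has a unique rotation with $U_{ij}=0$ for $i<j$ and $U_{jj}>0$. On these *triangular frames*, the form is positive definite.

Let $d_j=r-j+1$. Let $w_j$ minimize, over $w>z_j^2$,

$$\Phi_j(w)=\frac w2-\frac{d_j}2\log(R_j+w)-\frac12\sum_{i>j}\log(R_i+w).$$

With $\gamma_{ij}=(R_i+w_j)^{-1}$ for $i\ge j$, the optimality condition is

$$d_j\gamma_{jj}+\sum_{i>j}\gamma_{ij}=1.\tag{5}$$

Thus every remaining curvature $R_i+w_j$ is at least $1$, even when $z_r=z_{r+1}$.

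Let $\mathcal G$ be the law of a triangular matrix with independent entries $U_{jj}\sim\sqrt{\gamma_{jj}}\,\chi_{d_j}$ and $U_{ij}\sim\mathcal N(0,\gamma_{ij})$ for $i>j$. Write $\bar L=L+N$ and $\Delta=Cr^2\log\bar L$.

**Proposition 3.3.** *The following statements hold for every $\omega$, and also with fewer than $N$ auxiliary rows.*

*(a) For a number $c_0$ independent of $\omega$, one has $\big|\log\zeta(\omega)-\sum_j\Phi_j(w_j)-c_0\big|\le\Delta$.*

*(b) Delete any $r+1$ rows with indices in $\{r+1,\dots,a\}$. Under $\beta_\omega$, the remaining rows of the triangular frame have density at most $e^\Delta$ with respect to their law under $\mathcal G$.*

*(c) Each $\omega_l|y_l|^2$ is stochastically dominated by $\chi_r^2$. For every vector $\eta$ there is a number $q$ such that*

$$\Big\|\sum_l\eta_l\omega_l|y_l|^2-q\Big\|_{L^4(\beta_\omega)}\le C\sqrt{r\Delta}\,|\eta|.$$

The proof is in Appendix B.1. The error $\Delta$ reflects the $r(r+1)/2$ orthonormality constraints, and depends only logarithmically on the number of rows.

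### 3.3 The Weights Are Nearly Log-Concave

For $0\le K\le N$, consider the coordinates

$$u=(\log\omega_1,\dots,\log\omega_K,\ h_{K+1},\dots,h_N).$$

**Proposition 3.4.** *Let $N\ge L^2$, and let $k\ge Cr^3\log\bar L$ be an integer. The density of $u$ under $m$ is within a factor $D$ of a log-concave probability density in each of the following cases:*

*(a) always, with $K=N$ and $D=e^{2\Delta}$;*

*(b) if $a-b\ge k$, with $K=0$ and $D=1$;*

*(c) if $a\ge k^4$, with $K=k$ and $D=C$.*

In the rectangular case, the factors $h_l^{a-b}$ supply enough curvature to absorb $\zeta$. In the nearly square case, repulsion from the $k$ smallest rates does the same for all the other rates. The smallest rates are then handled by a finer estimate. The proof is in Appendix B.2.

Combining the components and the weights gives the following result, proved in Appendix C.1.

**Proposition 3.5.** *With $N$ and $k$ as above and $\alpha$ given by (3), every smooth invariant function $f(X)$ satisfies $\operatorname{Var}_{\pi_N}f\le\bar L^{C\alpha}\,\mathbb E_{\pi_N}\|\nabla_Xf\|_F^2$.*

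## 4. Conclusion

For every fixed rank, the Gibbs sampler for (1) mixes in polynomial time modulo rotations, whatever the data, noise level and starting point. The same holds when the rank grows as a small power of the dimension.

For ranks outside the first case of (3), we prove only the bound $L^{Cr^2}$, and we do not know whether a polynomial bound holds. Our exponents are not optimized. Missing entries and learned hyperparameters are not covered.

## Impact Statement

This work analyzes an existing algorithm mathematically. We foresee no direct societal risk from it.

## A. The mixture and its components

We use the standard Jacobians of the polar, singular value and triangular decompositions (Muirhead, 1982). In particular, if $W=VS^{1/2}\in\mathbb R^{n\times r}$ with $V$ an orthonormal frame, then

$$dW=\frac{\pi^{nr/2}}{\Gamma_r(n/2)}\,(\det S)^{(n-r-1)/2}\,dS\,dV.\tag{6}$$

### A.1 Proof of Proposition 3.1

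Integrating out $B$ gives $\pi_A\propto\ell(A)e^{-\lambda\|A\|_F^2/2}$, where

$$\ell(A)=(\det T)^{b/2}e^{\frac12\operatorname{tr}X^\top MX},\qquad T^{-1}=I+A^\top A/\lambda.$$

By (6), $dA\propto(\det T)^{-(a+r+1)/2}dX$.

Consider a frame $U$ and a matrix $H\in\mathbb R^{N'\times N}$ with joint density proportional to

$$\exp\big(\tfrac12\operatorname{tr}X^\top MX-\tfrac12\|HY\|_F^2-\tfrac\delta2\|H\|_F^2\big).\tag{7}$$

Let $h$ be the singular values of $H$, and express $Y$ in its right singular basis. This produces exactly the mixture of Section 3.1.

Integrating out $H$ instead produces the factor $\det(\delta I+T)^{-N'/2}$. The top block of a uniform frame has density proportional to $(\det T)^{(N-r-1)/2}$. Hence

$$\pi_N(A)\propto\ell(A)\det(I+\delta T^{-1})^{-N'/2}\propto\ell(A)\det\Big(I+\frac{\lambda A^\top A}{(1+\delta)N'}\Big)^{-N'/2}.\tag{8}$$

**Tails.** Take $N\ge n_0\ge\max(4ar,L^2)$, so that $\delta\le1$, and set $\rho^2=2n_0/\lambda$. Both the Gaussian factor of $\pi_A$ and the last factor of (8) lie between $e^{-\lambda\|A\|_F^2/2}$ and $(1+\|A\|_F^2/\rho^2)^{-n_0/2}$. Also

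$$e^{-b\|A\|_F^2/(2\lambda)}\le\ell(A)\le e^{r\|Z\|^2/2}.$$

Both normalizing constants are therefore at least $e^{-L^C}$. Both tail masses are at most $e^{L^C}(C\rho)^{ar}2^{-n_0/4}$, which is at most $e^{-L^p}$ for a suitable $n_0\le L^{Cp}$.

**Bulk.** We have $\pi_A\propto\ell(A)e^{-\lambda^2\operatorname{tr}T^{-1}/2}$ and

$$0\le\tfrac{\lambda^2}2\operatorname{tr}T^{-1}-\tfrac{N'}2\log\det(I+\delta T^{-1})\le\frac{\lambda^4\operatorname{tr}T^{-2}}{4N'}.$$

For a suitable $N\le L^{Cp}$, the right side is at most $\log2$ on $\{\|A\|_F\le2\rho\}$. Both laws give this ball mass at least $1/2$, which yields the factor $4$. ∎

### A.2 Proof of Proposition 3.2

View $f$ as a function on the Grassmannian of $r$-dimensional subspaces of $\mathbb R^n$, where $n=a+N$. Tangent vectors are matrices $\dot U$ with $U^\top\dot U=0$, equipped with the Frobenius norm. The Riemannian gradient is a projection of the Euclidean one.

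For an $n\times n$ matrix $E$, let $\partial_E$ denote differentiation along $P\mapsto e^{tE}P$. The reversible generator of $\beta_\omega$ is

$$\mathcal L=\sum_{i<j}\partial_{E_{ij}}^2-\partial_R,\qquad E_{ij}=e_ie_j^\top-e_je_i^\top,$$

where $(e_i)$ is any orthonormal basis. By compactness, it suffices to show $\mu\ge4$ whenever $\mathcal Lf=-\mu f$ with $f$ nonconstant.

Fix subspaces $P_-\subset P_+$ of dimensions $r-1$ and $r+1$. The $r$-dimensional subspaces between them form a circle

$$\mathfrak c=\{P_-\oplus\mathbb R(e\cos\theta+e'\sin\theta):\theta\in\mathbb R/\pi\mathbb Z\},$$

where $(e,e')$ is an orthonormal basis of $P_+\cap P_-^\perp$. Define

$$q_{\mathfrak c}(g)=\iint\frac{(g(\theta)-g(\theta'))^2}{\sin^2(\theta-\theta')}\,d\theta\,d\theta',$$

and write $\langle\cdot,\cdot\rangle_{\mathfrak c}$ for the associated bilinear form. It has two properties.

- If $g=\sum_jg_je^{2ij\theta}$, then $q_{\mathfrak c}(g)$ is a constant multiple of $\sum_j|j||g_j|^2$. Hence $q_{\mathfrak c}(\partial_\theta g)\ge4q_{\mathfrak c}(g)$.
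- The measure $d\theta\,d\theta'/\sin^2(\theta-\theta')$ is projectively invariant. An invertible matrix $G$ maps $\mathfrak c$ projectively onto another such circle, so $q_{\mathfrak c}(g\circ G)=q_{G\mathfrak c}(g)$.

These circles form a compact family. Choose $\mathfrak c$ maximizing $q_{\mathfrak c}(f)$. The maximum is positive, since any two subspaces are joined by a chain of circles. For every $E$, the function $t\mapsto q_{\mathfrak c}(f\circ e^{tE})$ is maximal at $0$. Therefore

$$\langle f,\partial_Ef\rangle_{\mathfrak c}=0,\qquad-\langle f,\partial_E^2f\rangle_{\mathfrak c}\ge q_{\mathfrak c}(\partial_Ef).$$

Using a basis that contains $e$ and $e'$, we obtain

$$\mu\,q_{\mathfrak c}(f)=-\langle f,\mathcal Lf\rangle_{\mathfrak c}\ge\sum_{i<j}q_{\mathfrak c}(\partial_{E_{ij}}f)\ge q_{\mathfrak c}(\partial_\theta f)\ge4q_{\mathfrak c}(f).\qquad∎$$

## B. Triangular frames and the law of the rates

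Equation (5) gives

$$1\le w_r\le\dots\le w_1\le\|Z\|^2+a+N+r.\tag{9}$$

The ordering holds because, at a fixed $w>z_j^2$, the left side of (5) decreases when $j$ is replaced by $j+1$.

### B.1 Proof of Proposition 3.3

The uniform law on frames is proportional to $\delta_0(U^\top U-I)$ times Lebesgue measure. Passing to the triangular representative contributes the Jacobian $\prod_jU_{jj}^{r-j}$.

Let $\mathsf p$ be the density of $U^\top U$ under $\mathcal G$. The triangular frame under $\beta_\omega$ then has the law $\mathcal G$ conditioned on $U^\top U=I$, and

$$\zeta(\omega)=e^{c_0+\sum_j\Phi_j(w_j)}\,\mathsf p(I).\tag{10}$$

**Step 1: $\mathsf p(I)\ge e^{-Cr^2}$.** Expose the columns in the order $r,\dots,1$. Suppose that the columns after $j$ are orthonormal. They are supported on rows $i>j$. Write $d=d_j$ and $\gamma=\gamma_{jj}$, so that $\gamma_{ij}\le\gamma\le1$.

The inner products of column $j$ with these $d-1$ columns form a centered Gaussian vector with covariance at most $I$. Its density at zero is at least $(2\pi)^{-r/2}$.

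Condition on this vector being zero. The entries with $i>j$ then form a nonzero centered Gaussian vector $\xi$, independent of $U_{jj}$, with covariance at most $\gamma I$. Conditioning lowers the trace of the covariance by at most $(d-1)\gamma$. By (5),

$$\mu:=\mathbb E|\xi|^2\in[\,1-(2d-1)\gamma,\ 1-d\gamma\,].$$

The fourth moment of $|\xi|^2-\mu$ is at most $15$ times its squared variance. Hence $\mathbb P(|\xi|^2\le\mu)\in[c,1-c]$.

The norm $|\xi|$ is a $\sqrt\gamma$-Lipschitz function of a standard Gaussian vector. Enlarge the event $\{|\xi|^2\le\mu\}$ by the distance $\sqrt\gamma/6$. Gaussian isoperimetry gives

$$\mathbb P\big(\mu<|\xi|^2\le\mu+\gamma/2\big)\ge c\sqrt\gamma.$$

On this event, $(1-|\xi|^2)/\gamma$ lies in $[d-\frac12,2d-1]$, where the $\chi_d^2$ density is at least $e^{-Cd}$. So the density of $U_{jj}^2+|\xi|^2$ at $1$ is at least $c\gamma^{-1/2}e^{-Cd}\ge e^{-Cr}$. Multiplying over the columns proves the claim.

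**Step 2: parts (a) and (b).** Under $\mathcal G$, the $r+1$ deleted rows have variances at least $1/w_1$. Their joint density is therefore at most $w_1^{r(r+1)/2}$. Apply (6) with $n=r+1$, where the determinant has exponent zero. By (9), the Gram matrix of these rows has a density $\mathsf p_0\le\bar L^{Cr^2}$.

Let $G$ be the Gram matrix of the remaining rows. Then $\mathsf p(I)=\mathbb E_{\mathcal G}\,\mathsf p_0(I-G)$. After conditioning, the remaining rows have density $\mathsf p_0(I-G)/\mathsf p(I)$ with respect to $\mathcal G$. Step 1 and (10) now give (a) and (b).

**Step 3: part (c).** Put $a'=a-r-1$. By (6), the density of $Y$ is proportional to $e^{-\sum_l\omega_l|y_l|^2/2}F(I-Y^\top Y)$, where

$$F(S)=\mathbf 1_{S\succ0}\,(\det S)^{a'/2}\int e^{\frac12\operatorname{tr}(V^\top MVS)}\,dV.\tag{11}$$

This function is increasing in the Loewner order. Condition on the other auxiliary rows and on the direction of $y_l$. The density of $\omega_l|y_l|^2$ is then the $\chi_r^2$ density times a nonincreasing function. This proves the domination.

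Call an index $l$ large if $|\eta_l|>|\eta|\sqrt{r/\Delta}$. There are at most $\Delta/r$ large indices. Their contribution to the sum has $L^4$ norm at most

$$Cr\sum_{l\text{ large}}|\eta_l|\le C\sqrt{r\Delta}\,|\eta|.$$

Let $Q$ be the contribution of the other indices, centered under $\mathcal G$. Under $\mathcal G$, it is a sum of independent centered $\chi_1^2$ variables with coefficients $\eta_l\omega_l/(\omega_l+w_j)$. Bernstein's inequality gives

$$\|Q\|_{L^\Delta(\mathcal G)}\le C\big(\sqrt{r\Delta}+\Delta\sqrt{r/\Delta}\big)|\eta|.$$

We may assume $\Delta\ge4$. By (b), $\|Q\|_{L^4(\beta_\omega)}\le\|Q\|_{L^\Delta(\beta_\omega)}\le e\|Q\|_{L^\Delta(\mathcal G)}$. ∎

### B.2 Proof of Proposition 3.4

**The explicit factors.** The ordered domain is convex in the coordinates $u$. The only nonlinear constraint is $u_K<2\log h_{K+1}$. The function $\psi(x)=\log(1-e^x)$ is concave and decreasing on $x<0$, and

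$$\log(\omega_{l'}-\omega_l)=\begin{cases}u_{l'}+\psi(u_l-u_{l'})&l<l'\le K,\\2\log h_{l'}+\psi(u_l-2\log h_{l'})&l\le K<l',\\\log(h_{l'}-h_l)+\log(h_{l'}+h_l)&K<l<l'.\end{cases}$$

Every term is concave. The change of coordinates has a log-affine Jacobian. So the log-density of $u$ is

$$\log\zeta+(a-b+2K)\sum_{l>K}\log h_l+\text{a concave function}.\tag{12}$$

We test concavity along the lines given by $u_l+t\eta_l$ for $l\le K$ and $h_l(1+t\eta_l)$ for $l>K$. At $t=0$, the middle term of (12) has second derivative $-(a-b+2K)\sum_{l>K}\eta_l^2$.

**Part (a).** For each $w>z_j^2$, the quantity $\Phi_j(w)$ is concave in $\log\omega$. So is its infimum over $w$. Proposition 3.3(a) gives the result.

**Part (b).** Differentiating under the integral and using Proposition 3.3(c),

$$(\log\zeta)''\le\operatorname{Var}_{\beta_\omega}\Big(\sum_l\eta_l\omega_l|y_l|^2\Big)\le Cr\Delta|\eta|^2.$$

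Since $a-b\ge k\ge Cr\Delta$, the function (12) is concave.

**Part (c).** Remove the first $K=k$ auxiliary rows. Let $\beta$, $\zeta_0$, $w_j$ and $\mathcal G$ refer to the reduced system. For one of its frames, set $S=X^\top X$ and

$$\Lambda=S^{-1/2}(X^\top MX+a'I)S^{-1/2}.$$

The eigenvalues $\nu_1\ge\dots\ge\nu_r\ge1$ of $\Lambda$ are invariant functions of $X$. Put

$$\theta=\frac1{100rK},\qquad L_1=2(\|Z\|^2+a+N+r).$$

*Step 1: integrating the removed rows.* Let $T_1=\sum_{l\le K}y_ly_l^\top$ and $E=S^{-1/2}T_1S^{-1/2}$. By (11), up to a factor independent of $\omega$,

$$\zeta=\zeta_0\,\mathbb E_\beta\int\exp\Big(-\tfrac12\sum_{l\le K}y_l^\top(\omega_lI+\Lambda)y_l\Big)\,J\,dy_1\cdots dy_K,$$

where

$$J=\mathbf 1_{E\prec I}\,\det(I-E)^{a'/2}e^{a'\operatorname{tr}E/2}\le1.$$

If $\operatorname{tr}E\le1/\sqrt{a'}$, then $J\ge e^{-1/2}$. Under the Gaussian law of the $y_l$ in the integral, $\mathbb E\operatorname{tr}E\le rK/a'$, because $\Lambda\succeq a'S^{-1}$. Since $a'\ge4(rK)^2$, Markov's inequality shows that the Gaussian mean of $J$ lies in $[0.3,1]$. Thus $\zeta$ is within an absolute factor of a constant multiple of

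$$\zeta_0\,\mathbb E_\beta\prod_{l\le K}\prod_j(\omega_l+\nu_j)^{-1/2}.\tag{13}$$

*Step 2: concentration of the $\nu_j$.* Let $\mathcal E$ be the event that $|\nu_j/w_j-1|\le\theta$ for all $j$. We claim that

$$\beta(\mathcal E^c)\le e^{C\Delta-c\theta^2a}.\tag{14}$$

Work with the triangular frame. For a unit vector $v$, consider

$$\Psi_\nu(v)=\sum_{i\le a}(\nu+R_i)(x_i\cdot v)^2.$$

By the Courant–Fischer theorem, $\nu_j\le\nu$ if $\Psi_\nu\ge a'$ on the unit sphere of a subspace of dimension $r-j+1$. Likewise, $\nu_j\ge\nu$ if $\Psi_\nu\le a'$ on the unit sphere of a subspace of dimension $j$.

Under $\beta$ we have $\|X\|\le1$. So for $0\le\nu\le L_1$, a net of $\bar L^{Cr}$ unit vectors determines $\Psi_\nu$ to within $1$. Let $\mathcal I=\{2r+2,\dots,a\}$, and note that $\theta a\ge Cr$.

For the upper bound, take $\nu=(1+\theta)w_j$ and $v$ supported on coordinates $j,\dots,r$. The terms with $i<j$ vanish, and all other terms are nonnegative. For $i\in\mathcal I$ and $j'\ge j$, (9) and $R_i\le0$ give

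$$(\nu+R_i)\gamma_{ij'}\ge1+\theta.$$

Under $\mathcal G$, the sum over $\mathcal I$ therefore stochastically dominates $(1+\theta)\chi^2_{|\mathcal I|}$. It exceeds $a+1$ except with probability $e^{-c\theta^2a}$.

For the lower bound, take $\nu=(1-\theta)w_j$ and $v$ supported on coordinates $1,\dots,j$. Now $(\nu+R_i)\gamma_{ij'}\le1-\theta$ for $i\in\mathcal I$ and $j'\le j$. Under $\mathcal G$, the sum over $\mathcal I$ is at most $(1-\theta/2)a$ except with probability $e^{-c\theta^2a}$.

By Cauchy–Schwarz, the other rows contribute at most

$$\sum_{i\le2r+1}\ \sum_{j'\le\min(i,r)}U_{ij'}^2/\gamma_{ij'}.$$

Under $\mathcal G$, this is chi-squared with at most $3r^2$ degrees of freedom. It exceeds $\theta a/4$ with probability at most $e^{Cr^2-\theta a/16}$. Outside these two exceptional events, $\Psi_\nu(v)\le a'-1$.

Each exceptional event is determined without the rows $r+1,\dots,2r+1$, or without the rows $2r+2,\dots,3r+2$. Proposition 3.3(b) transfers its probability to $\beta$ at the cost $e^\Delta$. A union bound over $j$ and the nets proves (14).

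Since $a\ge k^4\ge C(rK)^3\log\bar L$, we conclude that

$$\beta(\mathcal E^c)\le\tfrac12\theta^2L_1^{-rK-2}.\tag{15}$$

*Step 3: truncation.* Set $\tilde\nu_j=\min(\nu_j,L_1)$, and let $\tilde\zeta$ be (13) with $\tilde\nu_j$ in place of $\nu_j$. Define

$$G=\prod_{l\le K}\prod_j\Big(\frac{\omega_l+w_j}{\omega_l+\tilde\nu_j}\Big)^{1/2}.$$

On $\mathcal E$ there is no truncation, and $|\log G|\le\theta rK=0.01$. Everywhere, $G\le L_1^{rK/2}$, and the same bound holds without truncation.

By (15), the mean of $G$ lies in $[0.98,1.02]$ with or without truncation, and $\mathbb E_\beta G^2\le2$. Hence $\zeta$ is within an absolute factor of a constant multiple of $\tilde\zeta$. Moreover, the probability measure $\tilde\beta\propto G\beta$ satisfies $\tilde\beta(\mathcal E^c)\le\theta^2L_1^{-2}$.

*Step 4: the Hessian.* For $l\le K$, put

$$q_l=\sum_j\frac{\omega_l}{\omega_l+\tilde\nu_j},\qquad\kappa_l=\sum_j\frac{\omega_l\tilde\nu_j}{(\omega_l+\tilde\nu_j)^2}.$$

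Let $\bar q_l$ and $\bar\kappa_l$ be the same expressions with $w_j$ in place of $\tilde\nu_j$. As functions of the frame, the $\tilde\nu_j$ do not depend on $\omega$. Differentiating under the integral gives

$$(\log\tilde\zeta)''\le2\operatorname{Var}_{\tilde\beta}\Big(\sum_{l>K}\eta_l\omega_l|y_l|^2\Big)+\frac12\operatorname{Var}_{\tilde\beta}\Big(\sum_{l\le K}\eta_lq_l\Big)-\frac12\sum_{l\le K}\eta_l^2\,\mathbb E_{\tilde\beta}\kappa_l.$$

By Cauchy–Schwarz, the bound on $\mathbb E_\beta G^2$ and Proposition 3.3(c), the first term is at most $Cr\Delta\sum_{l>K}\eta_l^2$.

For the second term, use the identity

$$\Big|\frac\omega{\omega+\nu}-\frac\omega{\omega+w}\Big|=\frac{\omega w}{(\omega+w)^2}\cdot\frac{|\nu-w|(\omega+w)}{w(\omega+\nu)}.$$

It gives $|q_l-\bar q_l|\le2\theta\bar\kappa_l$ on $\mathcal E$, and $|q_l-\bar q_l|\le L_1\bar\kappa_l$ everywhere. Since $\bar\kappa_l\le r/4$,

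$$\operatorname{Var}_{\tilde\beta}\Big(\sum_{l\le K}\eta_lq_l\Big)\le5\theta^2\Big(\sum_{l\le K}|\eta_l|\bar\kappa_l\Big)^2\le\tfrac54\theta^2rK\sum_{l\le K}\eta_l^2\bar\kappa_l.$$

On the other hand, $\kappa_l\ge0.97\,\bar\kappa_l$ on $\mathcal E$, so $\mathbb E_{\tilde\beta}\kappa_l\ge0.9\,\bar\kappa_l$. The last two terms of the Hessian bound therefore have a nonpositive sum.

Since $2K\ge Cr\Delta$, replacing $\zeta$ by $\tilde\zeta$ makes (12) concave. ∎

## C. From the mixture to the Gibbs sampler

### C.1 Proof of Proposition 3.5

We use two standard facts.

- A log-concave law $\mu$ on $\mathbb R^N$ satisfies $\operatorname{Var}_\mu g\le C\,\mathbb E_\mu|u|^2\,\mathbb E_\mu|\nabla g|^2$ (Kannan et al., 1995; Bobkov, 1999).
- If two probability densities are within a factor $D$, their Poincaré constants are within a factor $D^2$ (Holley & Stroock, 1987).

In (7), conditionally on $U$, we have $H=G(\delta I+YY^\top)^{-1/2}$ with $G$ a standard Gaussian matrix. Hence

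$$\sigma_{\min}(G)/\sqrt2\le h_l\le\|G\|/\sqrt\delta.$$

Considering the distance from each column of $G$ to the span of the others gives $\mathbb P(\sigma_{\min}(G)\le x)\le N^{3/2}x$. Thus $\mathbb E_m|u|^2\le\bar L^C$ for every $K$. By Proposition 3.4, the law of $u$ has Poincaré constant at most $D^3\bar L^C\le\bar L^{C\alpha}$.

Let $g(u)=\mathbb E[f\mid\omega]$. Its partial derivatives are

$$-\tfrac12\operatorname{Cov}(f,\omega_l|y_l|^2\mid\omega)\quad(l\le K),\qquad-\operatorname{Cov}(f,h_l|y_l|^2\mid\omega)\quad(l>K).$$

Since $|y_l|\le1$, the domination in Proposition 3.3(c) gives $|\nabla g|^2\le CNr^2\operatorname{Var}(f\mid\omega)$. Therefore

$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid\omega)+\operatorname{Var}g\le\bar L^{C\alpha}\,\mathbb E\operatorname{Var}(f\mid\omega).$$

Proposition 3.2 completes the proof. ∎

### C.2 Proof of Theorem 2.1

Let $\mathcal P$ be the transition operator of $(A_t)$. It is reversible with respect to $\pi_A$ and preserves invariant functions.

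**Step 1: one sweep controls the starting point.** Given any $A$, the factor $B$ is Gaussian with covariance at most $\lambda^{-1}I$. Its mean $(\lambda I+A^\top A)^{-1}A^\top Z$ has operator norm at most $\|Z\|/(2\sqrt\lambda)$. The same bounds hold for $A$ given $B$. So, for every $A_0$, both $\|B_1\|_F$ and $\|A_1\|_F$ are at most $L^C$ with probability at least $19/20$.

On this event, the conditional density of $A_1$ given $B_1$ is at most $e^{L^C}$. The density $\pi_A(A_1)$ is at least $e^{-L^C}$, by the bounds on $\ell$ in Appendix A.1. Thus, after removing mass at most $1/20$, the law of $A_1$ is bounded by $e^{L^{C_0}}\pi_A$, for an absolute constant $C_0$.

**Step 2: variance decay.** Apply Proposition 3.1 with a parameter $p$ to be fixed below, and set $s=e^{-L^p}$. Suppose $k\ge Cp\,r^3\log L$, so that Proposition 3.5 applies.

Let $f(A)$ be invariant with values in $[0,1]$. Put $\varphi(B)=\mathbb E[f\mid B]$ and $g=\mathcal Pf=\mathbb E[\varphi\mid A]$. Then

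$$\nabla g(A)=\operatorname{Cov}\big(\varphi(B),\,(Z-AB)B^\top\mid A\big).$$

On $\{\|A\|_F\le2\rho\}$, Cauchy–Schwarz and the Gaussian bounds of Step 1 give

$$\|\nabla g\|_F^2\le L^{Cp}\operatorname{Var}(\varphi\mid A).$$

Also, under $\pi$,

$$\mathbb E\operatorname{Var}(\varphi\mid A)=\operatorname{Var}\varphi-\operatorname{Var}g\le\operatorname{Var}f-\operatorname{Var}g.$$

Let $\chi$ be a smooth $[0,1]$-valued function of $\|A\|_F$ that equals $1$ up to $\rho$, vanishes beyond $2\rho$, and has gradient norm at most $C$. On its support, the derivative of $X\mapsto A$ has norm at most $L^{Cp}$. Propositions 3.1 and 3.5 give

$$\operatorname{Var}_{\pi_A}g\le4\operatorname{Var}_{\pi_N}(\chi g)+s\le\Gamma\,\big(\operatorname{Var}_{\pi_A}f-\operatorname{Var}_{\pi_A}g+s\big),\qquad\Gamma=L^{Cp\alpha}.$$

Iterating this inequality yields

$$v_t:=\operatorname{Var}_{\pi_A}(\mathcal P^tf)\le\Big(\frac\Gamma{1+\Gamma}\Big)^t+\Gamma s.$$

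**Step 3: choice of constants.** Since $\alpha\le r^2\le L^2$, we have $\Gamma s\le\exp(CpL^3-L^p)$. Fix an absolute $p$ for which this is at most $10^{-3}e^{-2L^{C_0}}$ for all $L\ge2$. This also fixes the constant in $k$.

For some $\tau\le L^{C\alpha}$, Steps 1 and 2 now give

$$\sup_{A_0}\big|\mathcal P^\tau f(A_0)-\mathbb E_{\pi_A}f\big|\le\tfrac1{20}+e^{L^{C_0}}\sqrt{v_{\tau-1}}\le\tfrac18.$$

So $\mathcal P^\tau$ divides the oscillation of every bounded invariant function by at least $4$.

Apply this repeatedly to $f(A)=\mathbb P((A_1,B_1)\in E\mid A_0=A)$, which is invariant and has mean $\pi(E)$. This proves the theorem for $a\ge b$. For $a<b$, apply the same argument to the chain $(B_t)$ and to $f(B)=\pi(E\mid B)$. ∎

### C.3 Proof of Corollary 2.2

Work in the space of centered invariant functions in $L^2(\pi)$. Let $\Pi_A$ and $\Pi_B$ be the conditional expectations given $A$ and given $B$.

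By the spectral theorem, the oscillation bound above implies

$$\varrho^2:=\|\Pi_A\Pi_B\Pi_A\|\le4^{-1/\tau}.$$

For two orthogonal projections, $\|\Pi_A+\Pi_B\|\le1+\varrho$. Hence

$$(1-\varrho)\operatorname{Var}_\pi f\le\mathbb E\operatorname{Var}(f\mid A)+\mathbb E\operatorname{Var}(f\mid B)\le\lambda^{-1}\,\mathbb E_\pi\|\nabla f\|_F^2.$$

The last step is the Gaussian Poincaré inequality for the two conditionals. Since $1-\varrho\ge c/\tau$, the corollary follows. ∎
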